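# How Far Does Analytical Fragility Reach? Sharp Convergence Bounds for Robust Satisficing Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Satisficing Ensemble (RSE) computes Kullback–Leibler (KL) fragility from a Lagrange–Bürmann series in the aspiration level. The series is known to converge near the reference risk, but strong robustness calls for aspiration levels far from it. We ask how far the series reaches. If the class risks have variance $\sigma^2$ and maximal deviation $b$ from their mean, we prove that the convergence radius is at least $c_\star\sigma^2/b$, where
$$c_\star=\max_{y>0}\frac{1-\cos y}{y}=0.7246\ldots$$
We also prove that the radius is strictly smaller than the distance from the mean to either extreme class risk. Hence there is no nonconstant risk profile for which the series covers every admissible aspiration level. Both bounds have optimal constants. They yield explicit fragility certificates and determine, within a factor $1.39$, the range of aspiration levels that is safe for a given label distribution.

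## 1 Introduction

Robust satisficing fixes an aspiration level $\tau$ and minimizes fragility, the rate at which risk may exceed $\tau$ under distribution shift [2]. Under KL shift, fragility is the root of a transcendental equation and is usually found by bisection [3]. Cetinkaya, Agirman, and Tekin [1] replace this search by a truncated Lagrange–Bürmann series, which gives RSE its analytical inner solution.

Their guarantees hold inside a disk whose size is left unspecified. For volatile environments, they recommend raising $\tau$ toward the worst-class risk until numerical overflow intervenes [1, App. A.1]. This raises a basic question: *for which aspiration levels does the series represent the fragility?* The exact root is real-analytic throughout the admissible interval, so no obstruction is visible there.

We answer the question by studying complex exponential tilts. Our contributions are:

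- **A sharp universal radius.** The series converges whenever $\tau$ exceeds the reference risk by less than $c_\star\sigma^2/b$. The constant is optimal already for three classes.
- **Divergence for every risk profile.** The series always diverges on a nonempty interval of admissible levels, even in exact arithmetic.
- **Explicit certificates.** We bound the relative truncation error using only $\sigma^2$ and $b$. We also show that, at every admissible level, infinitely many uncorrected truncations understate the fragility.

### 1.1 Related Works

**Table 1.** Guarantees for the fragility series. The constants $\varrho$ and $B_H$ are the instance-dependent analyticity constants of [1, Assumption G.1].

| | RSE analysis [1] | This work |
|---|---|---|
| Lower bound on the radius | $\varrho/B_H$ | $c_\star\sigma^2/b$, sharp |
| Upper bound on the radius | none | distance to the nearer extreme risk, strict and sharp |
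| Truncation error | in terms of $\varrho,B_H$ | in terms of $\sigma^2,b$ |
| Laurent series of the fragility | on a smaller disk | on exactly the same disk |

KL fragility is the Aumann–Serrano riskiness [4] of the gamble "aspiration minus risk," and its reciprocal is the adjustment coefficient of ruin theory [5]. Cui, Wu, and Zhu [6] give moment-based series for riskiness indices. The closest result to ours is [1, Prop. 3.3 and Cor. 3.4]. We know of no earlier sharp bound on the radius of this expansion.

Related questions have been studied for the inverse of the *derivative* of a cumulant generating function. Döring, Jansen, and Schubert [7] bound the radius of the Cramér–Petrov series by Lagrange inversion. For the inverse Langevin function, complex branch points stop the Taylor series short of the real endpoints [8]. We find the same phenomenon for the fragility series of every nondegenerate finite distribution.

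Our lower bound adapts Bennett's method of comparing an exponential with a parabola [9]. Isaev and McKay [10] bound complex exponential moments from above. We need a lower bound on their logarithms, valid on every branch.

## 2 Problem Formulation

Let $\mathbf q_{\rm ref}\in\Delta_K$ be a label distribution with full support. Fix ensemble weights whose class risks $\mathbf r=(r_1,\dots,r_K)$ are not all equal, and put $\tau_0=\mathbf q_{\rm ref}^\top\mathbf r$. An aspiration level is *admissible* if $\tau_0<\tau<\max_jr_j$.

**Definition 2.1 (Fragility [1, 2]).** The fragility $\kappa_\tau$ is the least $\kappa\ge0$ for which the certificate
$$\mathbf q^\top\mathbf r\le\tau+\kappa D_{\rm KL}(\mathbf q\|\mathbf q_{\rm ref})\qquad\text{for all }\mathbf q\in\Delta_K\tag{1}$$
holds.

Let $X$ take the value $r_j-\tau_0$ with probability $(q_{\rm ref})_j$. Define
$$\sigma^2=\mathbb EX^2,\qquad z_+=\max X,\qquad z_-=-\min X,\qquad b=\max\{z_+,z_-\},$$
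$$G(s)=\mathbb Ee^{sX},\qquad f(s)=\frac{\log G(s)}s,\qquad f(0)=0.$$
On the real line, $f'(s)=\int_0^1t\,(\log G)''(ts)\,dt>0$. Thus $f$ has a real-analytic inverse $S:(-z_-,z_+)\to\mathbb R$. By [1, Lemma 3.2], $\kappa_\tau=1/S(z)$ with $z=\tau-\tau_0$.

**Definition 2.2 (Fragility series).** The fragility series is the Taylor series $\sum_{n\ge1}c_nz^n$ of $S$ at zero. We write $R_z$ for its convergence radius and $S_N$ for its truncation at order $N$.

RSE uses $1/S_N(z)$, with $N=8$, in place of $\kappa_\tau$.

**Remark 2.3 (Realizability).** Every $\mathbf r\in[0,2]^K$ is a vector of Brier class risks: take a predictor that, on class $j$, moves mass $\sqrt{r_j/2}$ from the true label to one wrong label. Our bounds are covariant under affine rescaling of $\mathbf r$, so all examples below occur in the setting of [1].

## 3 The Reach of the Fragility Series

### 3.1 Complex Tilts and the Convergence Radius

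Let $y_\star=2.3311\ldots$ be the root of $\tan(y/2)=y$ in $(0,\pi)$. It maximizes $(1-\cos y)/y$ over $y>0$, and $c_\star=\sin y_\star$. Our main tool is the following inequality.

**Lemma 3.1 (Boundary inequality).** *If $|\operatorname{Im}s|=y_\star/b$, then every $\omega\in\mathbb C$ with $e^\omega=G(s)$ satisfies*
$$|\omega|\ge c_\star\frac{\sigma^2}{b}\,|s|.$$

**Proof sketch.** A parabola below a suitable projection of $t\mapsto e^{st}$ confines $G(s)$ to a half-plane. This suffices when $|G(s)|\le1$. In general we apply the same parabola to a translate $X-a$, obtaining a second half-plane that controls the logarithm without loss in the constant. The full proof is in Appendix A.

**Theorem 3.2 (Sharp radius bounds).** *For every nonconstant risk profile,*
$$\boxed{\;c_\star\frac{\sigma^2}{b}\ \le\ R_z\ <\ \min\{z_+,z_-\}.\;}$$
*Both constants are optimal: the infimum of $bR_z/\sigma^2$ over three-class instances is $c_\star$, and the supremum of $R_z/z_+$ over all instances is $1$. The Laurent series of $\kappa_\tau=1/S(z)$ at zero also has radius exactly $R_z$.*

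**Proof sketch.** For $|z|<c_\star\sigma^2/b$, Lemma 3.1 prevents roots of $G(s)=e^{sz}$ from crossing the boundary of the strip $|\operatorname{Im}s|<y_\star/b$. After the trivial root $s=0$ is removed, exactly one root remains in the strip, and it depends holomorphically on $z$. For the upper bound, the two largest distinct risks create complex critical points of $f$ that block continuation to the disk $|z|<z_+$. The full proof is in Appendix B.

The bound of [1] does not reach this radius even with its constants optimized. For $X=\pm1$ with equal probabilities, the singularity of $\log\cosh s$ at $i\pi/2$ forces $\varrho<\pi/2$. Since $B_H\ge\varrho/f(\varrho)$, this gives $\varrho/B_H<f(\pi/2)<0.59$.

### 3.2 Truncation Error and Certificates

The corollaries below are proved in Appendix C.

**Corollary 3.3 (Explicit certificate).** *Let $\eta=bz/(c_\star\sigma^2)\in(0,1)$. Then*
$$|\kappa_\tau S_N(z)-1|\le\epsilon_N:=\frac{3\eta^N}{1-\eta}.$$
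*If $\epsilon_N<1$, then $S_N(z)>0$ and (1) holds with $\kappa=(1+\epsilon_N)/S_N(z)$.*

For $N=8$ and $\eta\le1/2$, the correction is below $2.4\%$. Some correction is needed, because the truncations never settle on the safe side.

**Corollary 3.4 (Exact rate and false certificates).** *At every admissible $\tau$,*
$$\limsup_{N\to\infty}|S_N(z)-1/\kappa_\tau|^{1/N}=z/R_z.$$
*For infinitely many $N$ we have $0<1/S_N(z)<\kappa_\tau$, so (1) fails with $\kappa=1/S_N(z)$.*

### 3.3 Selection of the Aspiration Level

The rule in [1] sets $\tau=\tau_0+\lambda z_+$ at the empirical risk minimizer, for a chosen $\lambda\in[0,1]$. Let $\lambda_{\rm safe}=\inf_{\mathbf r}R_z/z_+$, with $\mathbf q_{\rm ref}$ fixed. This is the threshold below which the series converges at those weights whatever their risks are.

**Corollary 3.5 (Safe interpolation range).** *With $q_{\min}=\min_j(q_{\rm ref})_j$,*
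$$c_\star\frac{q_{\min}}{1-q_{\min}}\le\lambda_{\rm safe}<\frac{q_{\min}}{1-q_{\min}}.$$

For $K$ balanced classes, the threshold therefore lies between $0.72/(K-1)$ and $1/(K-1)$.

## 4 A Worked Example

Take risks $(0.2,0.6,1.0)$ with reference probabilities $(0.05,0.90,0.05)$. Every $\tau\in(0.6,1)$ is admissible. Theorem 3.2 and inequality (7) below place the convergence threshold between $\lambda=0.072$ and $\lambda=0.091$. The series thus diverges on more than $90\%$ of the admissible interval. With $t=20\lambda$, series reversion gives
$$bS_8=t-\tfrac7{120}t^3+\tfrac{31}{2880}t^5-(0.002555\ldots)\,t^7.$$

**Table 2.** The order-8 truncation eventually returns a negative fragility.

| $\lambda$ | $\tau$ | exact $b/\kappa_\tau$ | $bS_8$ |
|---|---|---|---|
| 0.05 | 0.62 | 0.95 | 0.95 |
| 0.10 | 0.64 | 1.72 | 1.55 |
| 0.20 | 0.68 | 2.85 | −30.6 |

## 5 Conclusion, Limitations, and Future Work

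The fragility series is reliable up to the sharp universal threshold $c_\star\sigma^2/b$, and it always fails before the worst-class risk. An implementation can compute $\eta$ in $O(K)$ time per iteration, use Corollary 3.3 when $\epsilon_N$ is small, and solve the scalar equation otherwise.

Our results concern fixed weights. They are consistent with the theorems of [1], which assume that $z$ lies in the disk of convergence. We have not examined the risk profiles behind its experiments and make no claim about those runs. We also leave open the supremum of $R_z/z_+$ for a fixed number of classes.

## References

1. A. F. Cetinkaya, E. Agirman, and C. Tekin. Robust Satisficing Ensemble: Scalable model aggregation under distribution shifts. arXiv:2611.10895, 2026.
2. D. Z. Long, M. Sim, and M. Zhou. Robust satisficing. *Operations Research* 71(1), 2023.
3. H. Yan, M. Zhou, and J. Guo. On the KL-divergence-based robust satisficing model. arXiv:2408.09157, 2024.
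4. R. J. Aumann and R. Serrano. An economic index of riskiness. *Journal of Political Economy* 116(5), 2008.
5. I. Meilijson. On the adjustment coefficient, drawdowns and Lundberg-type bounds for random walk. arXiv:0807.3506, 2008.
6. Z. Cui, C. Wu, and L. Zhu. Explicit solution to the economic index of riskiness. *Economics Letters*, 2023.
7. H. Döring, S. Jansen, and K. Schubert. The method of cumulants for the normal approximation. arXiv:2102.01459, 2021.
8. S. R. Rickaby and N. H. Scott. On the complex singularities of the inverse Langevin function. *IMA Journal of Applied Mathematics* 83, 2018.
9. G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57, 1962.
10. M. Isaev and B. D. McKay. On a bound of Hoeffding in the complex case. arXiv:1603.00613, 2016.
11. P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

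## A Proof of the Boundary Inequality

### A.1 Standing definitions

Rescale so that $b=1$, and write $v=\mathbb EX^2\in(0,1]$. Abbreviate $y=y_\star$, $c=c_\star$, $k=-\cos y$, and $h=(1+y^2)/2$. From $\tan(y/2)=y$ we get $c=y/h$, $k=1-1/h$, and $cy=1+k$. We use the bounds
$$2.33<y<2.34,\qquad 3.2<h<3.24,\qquad 0.72<c<0.725,\qquad 0.68<k<0.7.$$

By conjugation and the symmetry $X\mapsto-X$, we may assume $s=x+iy$ with $x\ge0$. Put $\theta=\arg s\in(0,\pi/2]$ and $\gamma=c|s|$. Write
$$s-\sinh s=A+iB=We^{i\delta},\qquad A=x+k\sinh x,\qquad B=y-c\cosh x,$$
with $W>0$ and $\delta\in(-\pi/2,\pi/2]$. Our test function and its slope at zero are
$$u(t)=\operatorname{Im}e^{st-i\delta}=e^{xt}\sin(yt-\delta),\qquad \ell=u'(0)=y\cos\delta-x\sin\delta=|s|\sin(\theta-\delta).$$

**Lemma A.1 (Angles).**

- *(a) $y-\pi<\delta\le\theta$ and $0\le\ell\le2\gamma$.*
- *(b) If $x\ge1$, then $\theta<y+\delta<\pi$.*
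- *(c) If $x\le1$, then $\delta>0$, $\theta\ge y/2$, and $\gamma<1.85$.*
- *(d) If $\delta>0$, then $\gamma<y$ and $\ell+\sin\delta\le y$.*

*Proof.* (a) We have $\ell\le|s|\le2\gamma$. The other claims follow from
$$W\ell=ky\sinh x+cx\cosh x\ge0,\qquad W\sin(y-\delta)=cx+ky-cke^{-x}>0.$$

(b) Here $B\le y-c<1+k\le A$, so $\delta<\pi/4<\pi-y$. Also $\theta\le\arctan y=y/2<2y-\pi<y+\delta$.

(c) Here $B\ge y-c\cosh1>1$, $\theta\ge\arctan y$, and $\gamma\le c\sqrt{1+y^2}<1.85$.

(d) Since $B>0$, we have $\cosh x<h$. Hence $x<2$, $|s|<h$, and $\gamma<y$. Next,
$$y-\ell-\sin\delta=\big(y\tan(\delta/2)+x-1\big)\sin\delta,$$
which is nonnegative for $x\ge1$. For $x\le1$, the bounds $A\le2x$ and $B>1$ give
$$\tan(\delta/2)=\frac B{W+A}\ge\frac B{B+2A}\ge\frac1{1+4x}.$$
This suffices because $(1-x)(1+4x)\le25/16<y$. ∎

### A.2 A parabola below the test function

**Lemma A.2 (Quadratic minorant).** *For $|t|\le1$, we have $u(t)+\sin\delta\ge Q(t):=\ell t+\gamma t^2$.*

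*Proof.* Since $e^{-i\delta}(s-\sinh s)$ is real, $u(1)-u(-1)=2\ell$. Define
$$\Gamma=\frac{u(1)+u(-1)}2-u(0)=\operatorname{Im}\big(e^{-i\delta}(\cosh s-1)\big)=\frac{cP}{W},$$
where $P=x\sinh x+(h-2)\cosh x+h-k$.

**Step 1: $\Gamma\ge\gamma$.** As $P>0$, it suffices to show that the even entire function $F(x)=P^2-(x^2+y^2)W^2$ has nonnegative Taylor coefficients. We have $F(0)=0$, because $P(0)=y(y-c)$. Using
$$W^2=x^2+y^2+c^2+\sinh^2x+2kx\sinh x-2(1+k)\cosh x,$$
we obtain, up to an additive constant,
$$\begin{aligned}F={}&(h-2)x\sinh2x+(h^2-6h+5)\sinh^2x-2kx^3\sinh x+2(1+k)x^2\cosh x\\&-2(h-2)x\sinh x+2(h^2+h-1-1/h)\cosh x-x^4-(2y^2+c^2)x^2.\end{aligned}$$
Consequently,
$$\begin{aligned}F''(0)&=4h^2-18h+20-10/h+2/h^2,\\F^{(4)}(0)&=10h^2-22h-34+22/h,\\F^{(6)}(0)&=34h^2-10h-322+178/h.\end{aligned}$$
These expressions increase for $h\ge3.2$. At $h=3.2$ they exceed $0.4$, $4$, and $49$, respectively. For even $n\ge8$,
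$$\begin{aligned}F^{(n)}(0)={}&2^{n-1}\big((h-2)n+h^2-6h+5\big)-2kn(n-1)(n-2)\\&+2n\big((1+k)(n-1)-(h-2)\big)+2(h^2+h-1-1/h).\end{aligned}$$
The second line is positive. The first is at least $5.6\cdot2^{n-1}-1.4n^3\ge0$.

**Step 2: interpolation.** The function $V(t)=u(t)+\sin\delta-\ell t-\Gamma t^2$ satisfies $V(\pm1)=V(0)=V'(0)=0$. By Rolle's theorem, $V''$ has zeros $t_-\in(-1,0)$ and $t_+\in(0,1)$. Now
$$u''(t)=|s|^2e^{xt}\sin(yt+2\theta-\delta).$$
By Lemma A.1(a), the argument of the sine stays in $(-\pi,2\pi)$ for $|t|\le1$. Thus, within $[-1,1]$, the function $u''$ is positive on a single interval, where it is strictly log-concave. Since $\Gamma>0$, it follows that $V''=u''-2\Gamma$ is positive on $(t_-,t_+)$ and negative on $[-1,1]\setminus[t_-,t_+]$.

Convexity gives $V\ge0$ on $[t_-,t_+]$. Concavity then gives $V\ge0$ on the two outer intervals. Step 1 completes the proof. ∎

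### A.3 Translating the risk variable

**Lemma A.3 (Shifted half-planes).** *Let $G(s)=e^{p+i\phi}$ with $p,\phi$ real. Suppose that $0\le a\le v$ and $\delta+ya\le y$. If $x\le1$, suppose also that $\delta+ya\le\gamma$. Then*
$$e^{p-xa}\sin(\phi-ya-\delta)\ge-\sin\delta+\frac{\gamma v-\ell a+\gamma(v-a)^2}{1+v}.\tag{2}$$
*The choice $a=0$ is always allowed and gives*
$$e^p\sin(\phi-\delta)+\sin\delta\ge\gamma v.\tag{3}$$

*Proof.* We first show that $u(t)\ge u(-1)$ for $t\in[-1-a,-1]$. Put $\vartheta=\delta-yt\in[y+\delta,\,y+\delta+ya]$. Then
$$u(t)=-e^{xt}\sin\vartheta,\qquad u'(t)=-|s|e^{xt}\sin(\vartheta-\theta).$$
If $x\le1$, Lemma A.1(c) gives $\theta<\vartheta\le y+\gamma<y/2+\pi\le\theta+\pi$, so $u'\le0$ throughout. If $x>1$, Lemma A.1(b) gives $u(-1)<0$, and $u'\le0$ wherever $\vartheta\le\pi$. At the remaining points $\pi<\vartheta\le2y<2\pi$, so $u(t)>0>u(-1)$.

Set $d=\max\{a-1-X,0\}\in[0,a]$ and
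$$D(d)=Q(-1-d)-Q(-1)=(2\gamma-\ell)d+\gamma d^2.$$
The preceding paragraph and Lemma A.2 give
$$u(X-a)+\sin\delta\ge Q(X-a)-D(d).$$
Let $m=1+v-a\ge1$, so that $v-X=m+d$ whenever $d>0$. Both $d/(m+d)^2$ and $d^2/(m+d)^2$ increase on $[0,1]$, and $2\gamma-\ell\ge0$. Hence
$$D(d)\le D(a)\frac{(v-X)^2}{(1+v)^2}.$$
Since $\mathbb E(v-X)^2=v(1+v)$, taking expectations yields
$$\mathbb Eu(X-a)+\sin\delta\ge-\ell a+\gamma(v+a^2)-\frac{vD(a)}{1+v}=\frac{\gamma v-\ell a+\gamma(v-a)^2}{1+v}.$$
Finally, $\mathbb Eu(X-a)=\operatorname{Im}(e^{-sa-i\delta}G(s))$ is the left side of (2). The choice $a=0$ is allowed because $\delta\le\pi/2<cy\le\min\{y,\gamma\}$. ∎

### A.4 Proof of Lemma 3.1

The principal logarithm has the smallest modulus, so take $\omega=p+i\phi$ with $\phi\in(-\pi,\pi]$. Put $\mu=\gamma v$, and suppose for contradiction that $|\omega|<\mu$.

**Case 1: $\delta\le0$.** Then $x>1$ and $u(-1)<0$, by Lemma A.1(b,c). Lemma A.2 at $t=-1$ gives $\gamma<\ell$. Thus $a=\mu/\ell\in(0,v)$ is allowed in (2).

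By (3), $\sin(\phi-\delta)>0$, so $\phi-\delta\in(0,\pi)$. Hence $\chi:=\phi-ya-\delta\in(-\pi,\pi)$. With $\beta=-\delta\in[0,\pi/2)$, inequality (2) gives
$$e^{p-xa}\sin\chi>\sin\beta\ge0,$$
so $\chi\in(0,\pi)$. If $\beta>0$, concavity of $\log\sin$ gives
$$0<p-xa+\log\sin\chi-\log\sin\beta\le p-xa+(\phi-ya)\cot\beta.$$
Thus $(p-xa)\sin\beta+(\phi-ya)\cos\beta>0$. For $\beta=0$ this inequality is just $\chi>0$. In either event,
$$|\omega|\ge p\sin\beta+\phi\cos\beta>a\ell=\mu,$$
a contradiction.

**Case 2: $\delta>0$.** Now $|\phi|<\mu\le\gamma<y$. If $p\le0$, then $|e^\omega-1|\le|\omega|<\mu$. This contradicts (3), whose left side is $\operatorname{Im}(e^{-i\delta}(e^\omega-1))$. So $p>0$.

If $\sin(\phi-\delta)\le0$, the left side of (3) is at most $\sin(\phi-\delta)+\sin\delta\le|\phi|<\mu$, again a contradiction. Hence $\sin(\phi-\delta)>0$, which leaves two possibilities.

*Case 2a: $\phi<\delta-\pi$.* Then $\delta>\pi-y$, so $x<1$ by Lemma A.1(b). Consequently $e^p=|G(s)|\le e$ and $\mu<1.85$. Moreover,
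$$\sin(\phi-\delta)=\sin(\delta-\pi-\phi)\le\delta-\pi-\phi\le\mu-\pi/2.$$
So (3) gives $\mu-1\le e(\mu-\pi/2)$. This forces $\mu>1.9$, a contradiction.

*Case 2b: $\delta<\phi<\mu$.* Take $a=(\mu-\delta)/y\in(0,v)$. It is allowed in (2), since $\delta+ya=\mu\le\gamma<y$. The left side of (2) has the sign of $\sin(\phi-\mu)$ and is negative.

On the other hand, $\gamma(v-a)\ge\mu-ya=\delta\ge\sin\delta$. Therefore $(1+v)$ times the right side of (2) is at least
$$\delta+(y-\ell)a+(v-a)\sin\delta-(1+v)\sin\delta=(\delta-\sin\delta)+a(y-\ell-\sin\delta).$$
This is nonnegative by Lemma A.1(d), which is the final contradiction. ∎

## B Proof of Theorem 3.2

Define the entire function
$$\Psi(s,z)=\frac{G(s)-e^{sz}}s,\qquad\Psi(0,z)=-z.$$
By the identity theorem, $\Psi(S(z),z)=0$ for $|z|<R_z$. In particular, on that disk,
$$G(S(z))=e^{zS(z)},\qquad\text{and }S(z)\ne0\text{ unless }z=0.\tag{4}$$

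### B.1 The lower bound

Normalize as in Appendix A, and let $|z|<cv$. By Lemma 3.1, $\Psi(\cdot,z)$ has no zero on the lines $\operatorname{Im}s=\pm y$.

From $\mathbb E(z_+-X)(1+X)\ge0$ we get $z_+\ge v$, and likewise $z_-\ge v$. As $\operatorname{Re}s\to\pm\infty$, one extreme atom dominates $G$, uniformly in $\operatorname{Im}s$. Thus $|G(s)|$ is eventually at least a constant multiple of $e^{v|\operatorname{Re}s|}$, whereas $|e^{sz}|\le e^{cv|s|}$. Consequently, for all large $T$ and all $|z|<cv$, the function $\Psi(\cdot,z)$ has no zero on the boundary of the rectangle $|\operatorname{Re}s|\le T$, $|\operatorname{Im}s|\le y$. By the argument principle, the number of zeros inside is independent of $z$.

At $z=0$,
$$\operatorname{Im}\Psi(s,0)=\mathbb E\int_0^Xe^{t\operatorname{Re}s}\sin(t\operatorname{Im}s)\,dt$$
has the sign of $\operatorname{Im}s$ whenever $0<|\operatorname{Im}s|\le y<\pi$. For real $s\ne0$, we have $G(s)>1$. So the only zero is $s=0$, and it is simple because $\partial_s\Psi(0,0)=v/2$.

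For every $|z|<cv$ there is therefore exactly one zero in the rectangle, and it is simple. It is holomorphic in $z$ by the implicit function theorem and agrees with $S$ near zero. Undoing the scaling,
$$R_z\ge R_\star:=c_\star\sigma^2/b,\qquad|\operatorname{Im}S(z)|<y_\star/b\quad\text{for }|z|<R_\star.\tag{5}$$

### B.2 The strict upper bound

Let $d>0$ be the gap between the two largest values of $X$. Put
$$L=-\log\Pr(X=z_+)>0,\qquad\alpha=\frac{\Pr(X=z_+-d)}{\Pr(X=z_+)}.$$
For $\operatorname{Re}s$ large, $f$ extends holomorphically from the real axis as
$$f(s)=z_+-\frac{L-E(s)}s,\qquad E(s)=\log\big(e^{L-z_+s}G(s)\big),$$
with the principal logarithm. As $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$,
$$E(s)\sim\alpha e^{-ds},\qquad E'(s)\sim-d\alpha e^{-ds}.$$

Consider the connected open set
$$\Omega=\Big\{s:\operatorname{Re}s>T,\ \ |\operatorname{Im}s|<\frac{2L}{d\alpha}e^{d\operatorname{Re}s}\Big\}.$$
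On $\Omega$ the product $sE(s)$ is bounded, uniformly for large $T$. Hence
$$U(s):=\frac{z_+s}{L-E(s)}=\frac{z_+s}L+O(1).$$
Fix $T$ so large that $\operatorname{Re}U>1/2$ on $\Omega$. Since $f=z_+(1-1/U)$,
$$|f(s)|<z_+\qquad(s\in\Omega).\tag{6}$$

Next let $t_n=2\pi n/d$ and $s_n=d^{-1}\log t_n+it_n$, so that $s_ne^{-ds_n}\to i$. Evaluated at $s=s_n+\zeta$, the function $s^2f'(s)=L-E(s)+sE'(s)$ converges locally uniformly in $\zeta$ to $L-id\alpha e^{-d\zeta}$. This limit has a zero $\zeta_0$ with $e^{-d\operatorname{Re}\zeta_0}=L/(d\alpha)$. By Hurwitz's theorem, $f'$ has zeros $s_n+\zeta_0+o(1)$. At these zeros $|\operatorname{Im}s|e^{-d\operatorname{Re}s}\to L/(d\alpha)$, so they eventually lie in $\Omega$.

Suppose $R_z\ge z_+$. By (6), $S\circ f$ is holomorphic on $\Omega$. It is the identity on $(T,\infty)$, hence on $\Omega$. Differentiating at a zero of $f'$ gives $0=1$. Thus $R_z<z_+$. Replacing $X$ by $-X$ replaces $S(z)$ by $-S(-z)$ and gives $R_z<z_-$.

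### B.3 Optimality of the constants

**Lower constant.** Let $X$ take the values $-1,0,1$ with probabilities $v/2,1-v,v/2$, where $v<1/2$. Then $S$ is odd with real coefficients. For $0<t<R_z$, (4) therefore gives $S(it)=i\xi$ with $\xi$ real and nonzero, and $1-v(1-\cos\xi)=e^{-t\xi}$. Hence
$$t|\xi|=-\log\big(1-v(1-\cos\xi)\big)\le\frac{v(1-\cos\xi)}{1-2v}\le\frac{c_\star v|\xi|}{1-2v}.$$
It follows that
$$R_z\le\frac{c_\star v}{1-2v}.\tag{7}$$
Letting $v\downarrow0$ shows that $c_\star$ is optimal.

**Upper constant.** Let $Y$ be standard exponential and $Y_n=\min\{\lfloor nY\rfloor/n,\,n\}$. Let $Z_n$ equal $Y_n$ with probability $1/n$, independently of $Y$, and zero otherwise. Take $X_n=\mathbb EZ_n-Z_n$, for which $z_+\sim1/n$. By dominated convergence,
$$nf_n(s)=\mathbb EY_n+\frac ns\log\Big(1+\frac{\mathbb Ee^{-sY_n}-1}n\Big)\longrightarrow\frac s{1+s}$$
locally uniformly on $\operatorname{Re}s>-1$.

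Fix $0<\lambda<\lambda'<1$. The set $\{|s/(1+s)|\le\lambda'\}$ is a compact disk in that half-plane. For large $n$, Rouché's theorem shows that $nf_n(s)=\zeta$ has exactly one root in this disk, counted with multiplicity, for every $|\zeta|<\lambda$. The root is holomorphic in $\zeta$ and vanishes at zero. So $R_z\ge\lambda/n$, and therefore $R_z/z_+\to1$.

### B.4 The Laurent series

By (4), $z/S(z)$ is holomorphic for $|z|<R_z$. If it extended to a larger disk, $S$ would be meromorphic there, with a pole on $|z|=R_z$. Near that pole $S$ takes every sufficiently large value, while $G(S(z))=e^{zS(z)}\ne0$. Then $G$ would have only finitely many zeros. By Hadamard factorization it would be a polynomial times a single exponential, which is impossible for nonconstant $X$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3.3

The coefficients $c_n$ are real. For $0<\varrho<R_\star$, (5) gives
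$$|c_n|\varrho^n=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}S(\varrho e^{i\vartheta})\sin n\vartheta\,d\vartheta\Big|\le\frac{4y_\star}{\pi b}<\frac3b.$$
Letting $\varrho\uparrow R_\star$ and summing the tail,
$$|S(z)-S_N(z)|\le\frac3b\cdot\frac{\eta^{N+1}}{1-\eta}.$$
It remains to show $bS(z)\ge\eta$, which is immediate if $bS(z)>1$. Otherwise, the inequality $e^t\le1+t+(e-2)t^2$ for $t\le1$ gives
$$zS(z)=\log G(S(z))\le(e-2)\sigma^2S(z)^2.$$
Since $e-2<0.72<c_\star$, the claim follows. Dividing the tail bound by $S(z)=1/\kappa_\tau$ completes the proof. ∎

### C.2 Proof of Corollary 3.4

Put $e_N=1/\kappa_\tau-S_N(z)$, with $S_0=0$. For small $|t|$,
$$\sum_{N\ge0}e_Nt^N=\frac{1/\kappa_\tau-S(zt)}{1-t}.$$
The right side continues analytically along $0\le t<z_+/z$, because its numerator vanishes at $t=1$. It is holomorphic for $|t|<R_z/z$. Multiplying by $1-t$ shows that its radius cannot be larger, and the Cauchy–Hadamard formula gives the stated rate.

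By Theorem 3.2, $R_z/z<z_+/z$, so $t=R_z/z$ is a regular point. Pringsheim's theorem [11, Thm. IV.6] states that a power series with nonnegative coefficients and finite positive radius $\varrho$ is singular at $\varrho$. Hence $e_N$ cannot be eventually nonnegative, and $S_N(z)>1/\kappa_\tau$ infinitely often. ∎

### C.3 Proof of Corollary 3.5

Choose a class with $|r_j-\tau_0|=b$, and let $q$ be its reference mass. Since $\mathbb EX=0$, Cauchy–Schwarz on the other classes gives
$$\sigma^2\ge qb^2+\frac{q^2b^2}{1-q}=\frac{q}{1-q}\,b^2\ge\frac{q_{\min}}{1-q_{\min}}\,b^2.$$
The lower bound follows from Theorem 3.2 and $z_+\le b$.

For the upper bound, give risk $1$ to a rarest class and risk $0$ to the others. Then $R_z/z_+<z_-/z_+=q_{\min}/(1-q_{\min})$. ∎
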